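# Selling to a Skeptic Who Knows His Taste: Trial Menus and General Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who knows whether her service matches a buyer designs a dynamic mechanism. The buyer privately knows his taste and privately learns about the match by using the service. A bad match is worthless. For every learning process and every bounded taste distribution, we bound the payoffs of all dynamic mechanisms by a one-dimensional nonlinear pricing problem.

The bound is exact when news is conclusive (good, bad or mixed, with arbitrary arrival laws) and the buyer is sufficiently skeptical. Every mechanism is then dominated by a menu of trials priced from one convex tariff. The bound is also exact for every learning process when the taste is commonly known. Finally, suppose experience is i.i.d. with positive, finite Kullback–Leibler divergence, and tastes have a bounded density and a unique monopoly price. Then two posted plans attain the bound up to $o(\log T)$ as the horizon $T$ grows.

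## 1 Introduction

A firm shopping for marketing software usually knows what a sales lead is worth to it. It does not know whether the software will produce leads in its line of business. The vendor is in the opposite position. Data on similar clients tell it whether the product will work, but not how much this client stands to gain. Once the client starts using the product, it gathers evidence, often noisy, that the vendor cannot see. How should a vendor who is confident in the product sell it?

Gan and Wu (2023) formulated this as a dynamic informed principal problem and showed that a single trial is optimal. Their solution rests on two assumptions. The buyer has no private information when he signs, and one Poisson reward reveals both the match and his value. They explain that the standard method of dynamic mechanism design fails because the parties disagree about how the buyer's belief will move, and they leave richer learning open. A privately known taste adds a second obstacle: the buyer can misreport it and then adapt every later report to that lie.

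This paper allows both a private taste and an arbitrary learning process. The starting point is that a buyer of any taste can select any contract and then report the experience of a bad match. This option puts a floor under what a seller with a bad match collects by imitating one with a good match. The same convex tariff that screens tastes determines the floor. Theorem 1 turns this observation into a bound on all mechanisms, including random ones and those that take a report from the seller.

We show that the bound is attained in three settings.

1. **Conclusive news, any taste distribution** (Theorem 2a). News may be good, bad or mixed, with arbitrary arrival laws. If a buyer without news is sufficiently skeptical, every mechanism is dominated by a menu of trials.
2. **Any learning process, known taste** (Theorem 2b). The design problem reduces exactly to choosing a sequential test.
3. **Noisy learning, private tastes, long horizon** (Theorem 3). Suppose evidence of a bad match accumulates at a rate $\gamma$, and tastes have a bounded density and a unique monopoly price. The loss relative to full-information profit is then an explicit multiple of $(\log T)/\gamma$, up to $o(\log T)$. A capped metered plan and a subscription with a prepaid opening period attain it.

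The solution changes the economics even under Poisson good news. With a skeptical buyer and a positive continuous taste density, no finite menu of trials maximizes the confident seller's advantage over her imitator. If the prior is low enough, she can also earn strictly more from a buyer who knows his taste in advance than from one who discovers it during the trial.

Sections 2 and 3 give the model and a benchmark. Section 4 proves the bound and the exact results. Section 5 describes equilibrium payoffs, Section 6 treats noisy learning, and Section 7 discusses other timings and what remains open.

### 1.1 Literature

The closest paper is Gan and Wu (2023), from which we take the question, the objective and the equilibrium concept. Our buyer knows his taste at the outset, as in the static informed seller model of Koessler and Skreta (2016). Both papers build on Myerson (1983). Wang and Özkan-Seely (2018) study trial length and price as signals of quality, including with heterogeneous consumers. They take the form of the trial as given.

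In dynamic screening with a common prior (Courty and Li, 2000; Eső and Szentes, 2007; Pavan, Segal and Toikka, 2014), regularity conditions make local constraints sufficient, and only information held at signing earns rents. Here the binding deviations combine a non-local lie about taste with a lie about experience. Krähmer and Strausz (2015) and Battaglini and Lamba (2019) study other settings in which global constraints bind. Eliaz and Spiegler (2008) and Grubb (2009) analyze two-stage screening with non-common priors.

Among recent papers, Fudenberg and He (2026) show that a seller's profit approaches the informed-buyer benchmark as learning buyers become patient. The leading term in Theorem 3 is in that spirit. Our contribution is the second term and its optimality among all mechanisms. Li (2026) solves a related contracting problem with private conclusive findings and explains why inconclusive findings are harder.

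We borrow three tools. The convex conjugate in Theorem 1 is a form of the taxation principle (Rochet, 1985). Making a private evaluator indifferent among his reports is familiar from MacLeod (2003). The likelihood-ratio estimates in Section 6 go back to Wald (1945) and Chernoff (1952).

## 2 Baseline Model

**General Setting.** A seller (she) can provide a buyer (he) with up to $T$ units of service at no cost. The match $\theta\in\{H,L\}$ is good ($H$) with probability $\mu_0\in(0,1)$. The buyer's taste $v$ is independent of $\theta$. Its distribution $F$ has compact support $V$, with minimum $\underline v\ge0$ and maximum $\bar v>0$. The seller observes $\theta$ and the buyer observes $v$.

**Outcomes and Payoffs.** If total usage is $N$ and total payment is $P$, the seller gets $P$ and the buyer gets $vN\mathbf 1\{\theta=H\}-P$. This is his expected consumption utility given $\theta$, which he does not observe directly.

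**Beliefs and Information.** Experience is a process $Y=(Y_t)$ indexed by cumulative usage. It has law $\mathbb P_\theta$ and is independent of $v$. After using $t$ units, the buyer has privately seen $Y$ on $[0,t]$. The two laws are arbitrary. Partial or interrupted access only changes the speed at which usage accumulates.

Learning is *conclusive* if the only possible event is one signal that reveals $\theta$. Under $H$ a good signal arrives at usage $\sigma_H\sim G_H$, and under $L$ a bad signal arrives at $\sigma_L\sim G_L$. Here $G_H$ and $G_L$ are arbitrary distributions on $(0,\infty]$. *Poisson good news* is the case $G_H(t)=1-e^{-\lambda t}$ and $\sigma_L=\infty$.

**Mechanism.** The seller reports $\hat\theta$. The buyer reports $\hat v$ and then gives a running report $\hat y$ of his experience. The mechanism may use an independent randomization $\xi$ and may disclose information as it goes. Its outcome is a measurable pair $(N,P)(\hat\theta,\hat v,\hat y,\xi)$, with $P$ bounded.

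Usage cannot anticipate reports: whether $N\le t$ depends on $\hat y$ only through its restriction to $[0,t]$. We call any function $\tau(y,\xi)\in[0,T]$ with this property a *test*.

A mechanism is IC-IR if truthful reporting is optimal, against all dynamic deviations, for both seller types and every $v\in V$, and if each of them expects a nonnegative payoff. An equilibrium of an indirect mechanism defines such a mechanism, in which reporting $(\hat v,\hat y)$ means acting as taste $\hat v$ would on seeing $\hat y$. The buyer is bound by the contract. In our constructions, a refundable deposit would make exit unprofitable.

**Objective.** Let $\pi_\theta$ be the expected payoff of seller type $\theta$. Define ex-ante revenue and the high type's *premium* by
$$R=\mu_0\pi_H+(1-\mu_0)\pi_L,\qquad S=\pi_H-\pi_L .$$
Following Gan and Wu, we trace the payoff frontier by maximizing $\pi_H+w\pi_L$ for $w\in[-1,\rho]$, where $\rho=(1-\mu_0)/\mu_0$. Setting $\kappa=1-\mu_0(1+w)\in[0,1]$ gives
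$$\pi_H+w\pi_L=\kappa S+(1-\kappa)R/\mu_0. \tag{1}$$
Let $W_\kappa$ be the supremum of (1) over IC-IR mechanisms. The high type's own payoff corresponds to $\kappa=1-\mu_0$, and her premium to $\kappa=1$. One mechanism *dominates* another if it has weakly higher $R$ and weakly higher $S$.

## 3 Ex-Ante Benchmark

Let $D(r)=\Pr(v\ge r)$ and $\pi_M=\max_r rD(r)$, and let $v_M\in[\underline v,\bar v]$ be a maximizer. If the buyer knew that $\theta=H$, the seller would earn $\pi_MT$.

**Proposition 1.** *Every IC-IR mechanism has $R\le\mu_0\pi_MT$. Selling the whole service in advance for $\mu_0v_MT$ attains this bound, with $S=0$.*

The second statement is immediate, and Section 4.3 derives the first. Learning therefore does nothing for average revenue. It matters because it lets the high type earn more than the low type.

## 4 Dynamic Mechanisms

### 4.1 IC-IR Mechanisms

**Definition 1.** A *tariff* is a convex function $\Phi:[0,T]\to\mathbb R$ with $\Phi(0)=0$ and slopes in $[\underline v,\bar v]$, together with a demand $x(v)\in\arg\max_q\{vq-\Phi(q)\}$.

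For a test $\tau$, let $\bar\tau(y)$ be its average over $\xi$. Define
$$C_\Phi(q)=\inf\big\{\mathbb E_L[\Phi(\bar\tau(Y))]\ :\ \tau\text{ is a test with }\mathbb E_H[\tau]\ge q\big\}.$$
Delivering $q$ units to a good match requires giving some service to a bad match, and $C_\Phi(q)$ is the smallest tariff value of that service. The function $C_\Phi$ is nondecreasing and satisfies $0\le C_\Phi\le\Phi$. Its definition involves no incentive constraints.

**Theorem 1.** *For every learning process, taste distribution, prior and horizon, and every IC-IR mechanism, there is a tariff such that*
$$R\le\mu_0\,\mathbb E[\Phi(x(v))],\qquad S\le\mathbb E\big[\Phi(x(v))-C_\Phi(x(v))\big]. \tag{2}$$
*Consequently,*
$$W_\kappa\le B_\kappa:=\sup_{(\Phi,x)}\ \mathbb E\big[\Phi(x(v))-\kappa\,C_\Phi(x(v))\big].$$

The problem defining $B_\kappa$ is ordinary nonlinear pricing with one change: the cost of supplying a quantity depends on the tariff itself. Low prices on early units make it cheaper to serve high tastes, because early units are the ones that a bad match also consumes.

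### 4.2 Trial Menus

Suppose that learning is conclusive. Consider a trial of length $t$ that is extended to $T$ after a good signal. It gives a good match the expected usage
$$a(t)=t+G_H(t)(T-t).$$
Let $\mu_t$ be the buyer's posterior after $t$ units without a signal. We call the buyer *skeptical* if
$$\mu_t\bar v\le\underline v\quad\text{for all }t<T\text{ with }G_H(t)>0. \tag{3}$$
When $G_L\le G_H$, as under good news, $\mu_0\bar v\le\underline v$ suffices. Under pure bad news, (3) imposes nothing.

Write $\Phi'$ for the right derivative of $\Phi$.

**Definition 2.** Fix a tariff. A *trial* for taste $v$ has a deadline $\delta\in[0,T]$, possibly drawn at random by the mechanism, with $\mathbb E[a(\delta)]=x(v)$. Put
$$z(t)=\mathbb E[\min(\delta,t)],\qquad \bar z=\mathbb E[\delta],$$
$$K=\mathbb E_L[\Phi(z(\sigma_L))],\qquad s=\frac{\Phi(x(v))-\Phi(\bar z)}{x(v)-\bar z}.$$
The trial has three terms.

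1. The buyer has access until the deadline, which he learns on reaching it. He may cancel earlier.
2. If he reaches the deadline and $G_H(\delta)>0$, he may *upgrade* by buying the remaining $T-\delta$ units at $s$ per unit. No upgrade is offered if $x(v)=\bar z$.
3. The seller's report is disclosed only with the final bill. After report $L$, the trial costs $\mu_0K$. After report $H$, use at trial time $t$ is metered at the rate $\Phi'(z(t))$, and the buyer receives a rebate of $(1-\mu_0)K$.

A *trial menu* lets the buyer choose from a measurable family of such trials, one for each taste.

**Theorem 2.** *In each of the following cases, $W_\kappa=B_\kappa$ for all $\kappa\in[0,1]$.*

*(a) Learning is conclusive and the buyer is skeptical. Every IC-IR mechanism is then dominated by an IC-IR trial menu. If there is no bad news, each trial can instead be sold for the flat fee $\mu_0\Phi(\bar z)$, and the seller's report is not needed.*

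*(b) The learning process is arbitrary and the taste is commonly known, say $v=1$. Then*
$$W_\kappa=\sup_\tau\big\{\mathbb E_H[\tau]-\kappa\,\mathbb E_L[\tau]\big\}.$$

Part (a) needs no regularity of $F$, $G_H$ or $G_L$. Under good news, the trial is sold at the tariff discounted by the buyer's prior. The upgrade is sold at the undiscounted slope of a chord of the tariff.

In part (b), a seller who reports a good match charges the full value of each unit. The buyer then has nothing to gain or lose by continuing, so he is willing to carry out any test. This case uses both the seller's report and the buyer's indifference.

### 4.3 Proofs of Theorems 1 and 2

#### 4.3.1 The Bound

Fix an IC-IR mechanism. Let $\bar N(v,y)$ be the average over $\xi$ of $N(H,v,y,\xi)$, and let $\bar P^\theta(v,y)$ be the average of $P(\theta,v,y,\xi)$. Set
$$x(v)=\mathbb E_H[\bar N(v,Y)],\qquad c(v)=\mathbb E_H[\bar P^H(v,Y)]+\rho\,\mathbb E_L[\bar P^L(v,Y)].$$
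The truthful payoff of taste $v$ is $\mu_0u(v)$, where $u(v)=vx(v)-c(v)$.

We use two deviations of taste $v'$. He can report $v$ and then be truthful. He can also report $v$ and then report a fixed path $y$, whatever he sees. Hence, for all $v,v'$ and $y$,
$$u(v')\ge v'x(v)-c(v),$$
$$u(v')\ge v'\bar N(v,y)-\bar P^H(v,y)-\rho\bar P^L(v,y).$$

Define $\Psi(q)=\sup_{v'\in V}\{v'q-u(v')\}$. This function is convex, with slopes in $[\underline v,\bar v]$. Take the supremum over $v'$ in both inequalities. The first is an equality at $v'=v$, so
$$c(v)=\Psi(x(v)),\qquad \bar P^H(v,y)+\rho\bar P^L(v,y)\ge\Psi(\bar N(v,y)). \tag{4}$$
For every $q$ we have $vq-\Psi(q)\le u(v)=vx(v)-\Psi(x(v))$. Thus $\Phi=\Psi-\Psi(0)$ and $x$ form a tariff. The buyer's participation gives $\Psi(0)\le0$, and therefore
$$R=\mu_0\mathbb E[c(v)]\le\mu_0\mathbb E[\Phi(x(v))].$$

Now integrate the inequality in (4) with respect to $\mathbb P_L$ and subtract it from the equality. The payments after report $L$ cancel:
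$$\mathbb E_H[\bar P^H(v,Y)]-\mathbb E_L[\bar P^H(v,Y)]\le\Phi(x(v))-\mathbb E_L[\Phi(\bar N(v,Y))].$$
Averaged over $v$, the first term on the left is $\pi_H$. The second is the low type's payoff from reporting $H$, which is at most $\pi_L$. Hence
$$S\le\mathbb E\Big[\Phi(x(v))-\mathbb E_L[\Phi(\bar N(v,Y))]\Big]. \tag{5}$$
For each $v$, the function $N(H,v,\cdot,\cdot)$ is a test with mean $x(v)$ under $H$. So (5) implies (2), and (1) gives $W_\kappa\le B_\kappa$. This proves Theorem 1. ∎

For any tariff, $x(v)>q$ implies $v\ge\Phi'(q)$, and $v>\Phi'(q)$ implies $x(v)>q$. Therefore
$$\mathbb E[\Phi(x(v))]=\int_0^T\Phi'(q)\Pr(x(v)>q)\,dq\le\int_0^T\Phi'(q)D(\Phi'(q))\,dq, \tag{6}$$
with equality when $F$ is atomless. The right side is at most $\pi_MT$, which proves Proposition 1.

#### 4.3.2 Conclusive Learning

**Lemma 1.** *Suppose learning is conclusive, and let $\tau$ be a test with $\mathbb E_H[\tau]\ge q\ge0$. There is a random deadline with $\mathbb E[a(\delta)]=q$ and $K\le\mathbb E_L[\Phi(\bar\tau(Y))]$.*

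*Proof.* Let $\delta$ be the value of $\tau$ on the path with no signal. It depends only on $\xi$. Because tests do not anticipate, $\tau=\delta$ if no signal arrives by $\delta$. Otherwise $\tau$ is at least the arrival time.

Under $H$ this gives $\mathbb E_H[\tau]\le\mathbb E[a(\delta)]$. Under $L$ it gives $\tau\ge\min(\delta,\sigma_L)$, so $\bar\tau(Y)\ge z(\sigma_L)$. Finally, replace $\delta$ by $0$ with the probability that makes $\mathbb E[a(\delta)]=q$. This is possible because $a(0)=0$, and it only lowers $z$. ∎

**Lemma 2.** *If the buyer is skeptical, every trial menu is IC-IR, with*
$$R=\mu_0\mathbb E[\Phi(x(v))],\qquad S=\mathbb E[\Phi(x(v))-K(v)].$$
*Each taste chooses its own trial, cancels at a bad signal, and upgrades exactly when it has seen a good signal.*

*Proof.* Fix the trial for taste $v$ and write $x=x(v)$. Since $z'(t)=\Pr(\delta>t)$ almost everywhere, every bounded measurable $h$ satisfies
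$$\mathbb E\int_0^{\min(\delta,t)}h(z(t'))\,dt'=\int_0^{z(t)}h(q)\,dq. \tag{7}$$
In particular, the expected metered charge up to time $t$ is $\Phi(z(t))$. Also, $\mathbb E[G_H(\delta)(T-\delta)]=x-\bar z$.

*The buyer.* Suppose taste $v'$ takes this trial. Without a good signal, his belief at the deadline is $\mu_\delta$ or $0$. Since $s\ge\underline v$, condition (3) means that he gains nothing by upgrading. We may therefore assume that he upgrades only after a good signal.

His payoff in state $L$ is then $-\mu_0K$ whatever he does. In expectation this cancels against the rebate in state $H$. His overall payoff is thus $\mu_0$ times his state-$H$ value net of metered and upgrade charges. We bound that net value in two cases.

If $v'\ge s$, convexity makes every meter rate at most $s$, and hence at most $v'$. It is best never to cancel and to upgrade after a good signal. This yields
$$v'\bar z-\Phi(\bar z)+(v'-s)(x-\bar z)=v'x-\Phi(x).$$

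If $v'<s$, or if no upgrade is offered, he does not upgrade. By (7), he obtains at most
$$\mathbb E\int_0^\delta\big(v'-\Phi'(z(t))\big)^+dt=\int_0^{\bar z}\big(v'-\Phi'(q)\big)^+dq .$$

In both cases his payoff is at most $\mu_0\max_q\{v'q-\Phi(q)\}$. The prescribed behavior in his own trial attains this amount, which is nonnegative.

*The seller.* Truthful reports give
$$\pi_H=\mathbb E[\Phi(x)-(1-\mu_0)K],\qquad \pi_L=\mu_0\mathbb E[K].$$
A low type who reports $H$ collects expected metered charges of $K$, by (7), and pays the rebate. She again gets $\pi_L$. A high type who reports $L$ gets $\mathbb E[\mu_0K+\Phi(x)-\Phi(\bar z)]$. This is at most $\pi_H$ because $K\le\Phi(\bar z)$. Finally, $\pi_H\ge\pi_L\ge0$, and the formulas for $R$ and $S$ follow. ∎

*Proof of Theorem 2(a).* Given an IC-IR mechanism, take the tariff constructed in Section 4.3.1. Apply Lemma 1 to each test $N(H,v,\cdot,\cdot)$ with $q=x(v)$. By (2), (5) and Lemma 2, the resulting trial menu dominates the mechanism.

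Next take any tariff and any $\varepsilon>0$. For each $v$, choose a test within $\varepsilon$ of the infimum $C_\Phi(x(v))$. Because $C_\Phi$ is monotone, countably many tests suffice, so the choice can be made measurably. Lemmas 1 and 2 give
$$W_\kappa\ge\mathbb E[\Phi(x(v))-\kappa C_\Phi(x(v))]-\varepsilon .$$
Hence $W_\kappa=B_\kappa$.

Without bad news, $K=\Phi(\bar z)$. Replace the third term of each trial by the fee $\mu_0\Phi(\bar z)$. Taste $v'$ then obtains at most $\mu_0\max\{v'\bar z-\Phi(\bar z),\,v'x-\Phi(x)\}$ from that trial, so his own trial remains optimal. Both seller types earn the same as before. ∎

#### 4.3.3 Known Taste

*Proof of Theorem 2(b).* The only tariff function is $\Phi(q)=q$, and every quantity is a demand. Thus $B_\kappa$ is the supremum in the statement. Tests with $\mathbb E_H[\tau]<\mathbb E_L[\tau]$ do no better than $\tau\equiv T$, so we may ignore them.

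Given any other test, let the mechanism apply it to the buyer's reports. Charge $N-(1-\mu_0)\mathbb E_L[\tau]$ after report $H$, and $\mu_0\mathbb E_L[\tau]$ after report $L$.

Every buyer strategy yields zero. The low type gets $\mu_0\mathbb E_L[\tau]$ from either report. The high type gets $\mathbb E_H[\tau]-(1-\mu_0)\mathbb E_L[\tau]$ from reporting $H$, which is at least her payoff from reporting $L$. The mechanism is therefore IC-IR, and (1) equals $\mathbb E_H[\tau]-\kappa\mathbb E_L[\tau]$. ∎

### 4.4 Poisson Good News

In this subsection, learning is Poisson good news and $F$ is atomless. Then $a(t)=T-(T-t)e^{-\lambda t}$ is an increasing, strictly concave bijection of $[0,T]$. Let $b$ be its inverse.

Lemma 1 and Jensen's inequality give $C_\Phi=\Phi\circ b$, so deterministic deadlines suffice. The menu is then a price list. A trial of length $t$ costs $\mu_0\Phi(t)$, and its upgrade price is the slope of $\Phi$ between $t$ and $a(t)$. Longer trials carry weakly higher upgrade prices.

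By the calculation in (6), a tariff with marginal price $p=\Phi'$ has value
$$J_\kappa(p)=\int_0^Tp(q)\big[D(p(q))-\kappa D(p(a(q)))\big]\,dq .$$

**Proposition 2.** *Assume Poisson good news and an atomless $F$.*

*(i) $B_\kappa$ is the maximum of $J_\kappa$ over all measurable $p:[0,T]\to[\underline v,\bar v]$, and a nondecreasing $p$ attains it. For any $q_0\in(0,T)$,*
$$B_\kappa=\int_{q_0}^{a(q_0)}\ \max_{(p_k)\in[\underline v,\bar v]^{\mathbb Z}}\ \sum_{k\in\mathbb Z}(a^k)'(q)\,p_k\big[D(p_k)-\kappa D(p_{k+1})\big]\,dq,$$
*where $a^k$ is the $k$-th iterate of $a$.*

*(ii) Suppose also that $\mu_0\bar v\le\underline v$, that $F$ has a positive continuous density on $[\underline v,\bar v]$, and that $\kappa>e^{-\lambda T}$. Then expected usage $x(v)$ takes infinitely many values in every optimal mechanism. In particular, no finite menu of trials is optimal.*

By part (i), the monotonicity constraint never binds, however irregular $F$ is. The problem splits into dynamic programs whose state is a single price.

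To see why one trial is not enough, let $g^*=\max_t\{a(t)-t\}$, attained at $t_M$. A free trial of length $t_M$ with upgrade price $v_M$ earns $\pi_F=g^*\pi_M$ from the buyers who see a signal. This is the largest premium in Gan and Wu's model (their Corollary 3, with our $v$ in place of their $\lambda v$).

A buyer who knows that his taste is high would like a slightly longer trial, and will accept a higher upgrade price in return. Only the high type collects that price.

**Proposition 3.** *Assume Poisson good news, an atomless $F$, and $\mu_0\bar v\le\underline v$. The largest premium $W_1$ satisfies*
$$g^*\pi_M<W_1\le g^*\,\mathbb E[v],$$
*and $W_1/g^*\to\mathbb E[v]$ as $\lambda\to0$.*

When learning is slow, the menu charges each convinced buyer almost his entire value for the upgrade. With tastes uniform on $[1,3]$ and $\mu_0\le1/3$, the ratio $W_1/\pi_F$ tends to $16/9$.

Proposition 3 also reverses the usual ranking of early and late information. In Gan and Wu's model,
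$$\pi_H=R+(1-\mu_0)S\le\mu_0T\,\mathbb E[v]+\pi_F .$$
Here the high type can earn $B_{1-\mu_0}\ge B_1>\pi_F$, and $B_1$ does not depend on $\mu_0$. For small $\mu_0$, her best payoff is therefore strictly higher when the buyer knows his taste before signing.

## 5 Equilibrium Analysis

Now let the informed seller propose the mechanism, and let the buyer accept or reject it. Assume Poisson good news. As in Gan and Wu, we consider perfect Bayesian equilibria in which a buyer who sees a signal becomes sure of $H$, even off the path.

A buyer who is sure of $L$ expects no value from the service, so his taste is irrelevant to him until a signal arrives. We assume that, under this belief, every feasible proposal has a continuation equilibrium in which he ignores his taste until then. This is the continuation game that follows a deviation in Gan and Wu's model.

**Proposition 4.** *Under these assumptions:*

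*(i) A pair $(\pi_L,\pi_H)$ is an equilibrium payoff if and only if some IC-IR mechanism yields it and $\pi_H\ge\pi_F$.*

*(ii) If $\mu_0\bar v\le\underline v$, a pair with $\pi_H\ge\pi_L$ is an equilibrium payoff if and only if $\pi_L\ge0$, $\pi_H\ge\pi_F$, and (2) holds for some tariff.*

*(iii) If $F$ is atomless and $v_M$ is unique, some equilibrium attains the benchmark revenue $\mu_0\pi_MT$ if and only if $g^*\le\mu_0T$.*

Part (i) adapts Gan and Wu's Proposition 5. Part (ii) combines it with Theorem 2.

Koessler and Skreta (2016) show that, in static trade with a privately informed buyer, the ex-ante optimum is always an equilibrium outcome. Part (iii) says exactly when this survives Poisson learning. The condition does not involve the taste distribution.

## 6 Inconclusive Learning

We now allow private tastes, noisy signals and any prior together. Fix a learning process on $[0,\infty)$ and let $T$ grow. Let $Z_t\in[-\infty,\infty]$ be the log-likelihood ratio of $H$ against $L$ after $t$ units of use.

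Say that learning has *rate* $\gamma\in(0,\infty)$ if, along the integers,
$$Z_t/t\to-\gamma\ \text{ in }\mathbb P_L\text{-probability},\qquad \sum_t\mathbb P_L(Z_t>-ct)<\infty\ \text{ for every }c<\gamma .$$

Both conditions hold if successive units of experience are i.i.d. given $\theta$, with Kullback–Leibler divergence $\gamma=\mathbb E_L[-Z_1]\in(0,\infty)$. The first is the law of large numbers. The second is Chernoff's bound, which applies because $\mathbb E_L[e^{Z_1}]\le1$. Two examples are:

- Brownian signals with drift difference $\Delta$ and variance $\sigma^2$, where $\gamma=\Delta^2/(2\sigma^2)$.
- Poisson signals with rates $\lambda_H>\lambda_L>0$, where $\gamma=\lambda_H-\lambda_L-\lambda_L\log(\lambda_H/\lambda_L)$.

Define
$$\beta_\kappa=\max_{r\in[\underline v,\bar v]}\ r\,[D(r)-\kappa D(v_M)],$$
and let $r_\kappa$ be a maximizer. When $v_M$ is unique, every $r>v_M$ does worse than $v_M$, so $r_\kappa\le v_M$.

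**Theorem 3.** *Suppose that learning has rate $\gamma$, that $F$ has a bounded density, and that $v_M$ is unique. Fix $\mu_0\in(0,1)$ and $\kappa\in[0,1]$. As $T\to\infty$, both $W_\kappa$ and $B_\kappa$ equal*
$$\pi_MT-(\pi_M-\beta_\kappa)\frac{\log T}{\gamma}+o(\log T).$$
*This value is attained, up to $o(\log T)$, by offering the following two plans, where $n=\lceil(1+\varepsilon)(\log T)/\gamma\rceil$ and $\varepsilon\to0$ sufficiently slowly.*

- ***Metered plan.*** *Pay $r_\kappa$ per unit for at most $n$ units, with the right to stop after any whole number of units.*
- ***Subscription.*** *Prepay $\mu_0(r_\kappa+\varepsilon)n$ for the first $n$ units. Then pay $v_M$ per unit, with the same right to stop.*

The plans use neither randomization nor a report from the seller. The result holds however the buyer breaks ties.

The length $n$ is the time a bad match needs to convince a buyer to give up a stake of order $T$. Subscribers consume these units under either match, so the units contribute nothing to the high type's premium. Buyers with lower tastes have much less at stake and leave a bad match quickly. Their metered payments therefore go almost entirely to the high type.

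## 7 Extensions and Discussion

### 7.1 Extensions

**Taste Learned After Signing.** Suppose that the buyer learns $v$ just after accepting, so that he must break even only on average. The proof of the premium bound did not use his participation. Revenue is now bounded by total surplus, $\mu_0\mathbb E[vx(v)]$. Adding the entry fee $\mu_0\mathbb E[vx(v)-\Phi(x(v))]$ to a trial menu attains that revenue and leaves $S$ unchanged. Theorems 1 and 2 therefore hold with this revenue bound and the objective
$$\mathbb E\big[(1-\kappa)vx(v)+\kappa\big(\Phi(x(v))-C_\Phi(x(v))\big)\big].$$

**Taste Learned with the First Reward.** In Gan and Wu's model, a buyer without a signal does not know $v$. Expected usage $z$ along the silent path must then be the same for all tastes. Lemma 3 in the appendix, together with $R\le\mu_0\mathbb E[vx(v)]$ and the low type's option to report $H$, bounds (1) by
$$(1-\kappa)z\,\mathbb E[v]+(a(z)-z)\max_r\mathbb E\big[(\kappa r+(1-\kappa)v)\mathbf 1\{v\ge r\}\big]. \tag{8}$$
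This is the value of their trial of length $z$ with the best upgrade price. The argument thus recovers the upper bound in their Theorem 1, without regularity of $F$ and allowing random mechanisms. It also shows that their single trial comes from the timing of the buyer's information about his taste.

### 7.2 Discussion

Three cases remain open.

- With both private tastes and inconclusive signals, we do not obtain the exact optimum at a finite horizon, and we do not claim that the bound is exact there.
- With conclusive news and a buyer who violates (3), upgrading without a signal may be profitable. Our exact solution then does not apply.
- Gan and Wu's bad news and mixed news extensions let a bad match harm the buyer, and they rule out seller reports. Theorem 2(a) allows general arrival laws and private tastes, but it keeps the bad match worthless and uses the seller's report when there is bad news.

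## A Omitted Proofs

### A.1 Omitted Proofs for Section 4

*Proof of Proposition 2.* (i) Tariffs correspond to nondecreasing $p$. A maximizer of $J_\kappa$ in this class exists, by Helly's selection theorem and the continuity of $D$.

Let $p$ be any measurable price function, and let $p^*$ be its nondecreasing rearrangement. With $A_v=\{q:p(q)<v\}$,
$$J_\kappa(p)=\mathbb E\Big[\int_{A_v}p-\kappa\int_{b(A_v)}p\Big].$$
The first integral equals $\int_0^{|A_v|}p^*$. Since $b'$ is increasing, $|b(A_v)|=\int_{A_v}b'\ge b(|A_v|)$. The second integral is therefore at least $\int_0^{b(|A_v|)}p^*$. Hence $J_\kappa(p)\le J_\kappa(p^*)$.

Because $a(q)>q$ on $(0,T)$, the intervals $a^k([q_0,a(q_0)))$, $k\in\mathbb Z$, partition $(0,T)$. A change of variables writes $J_\kappa(p)$ as the integral of the stated sum, with $p_k=p(a^k(q))$. The weights $(a^k)'(q)$ are summable for almost every $q$, since their sum integrates to $T$. The sum is then continuous on the compact set $[\underline v,\bar v]^{\mathbb Z}$, and the measurable maximum theorem allows us to maximize it separately for each $q$.

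Varying one coordinate gives a necessary condition that we use below. If $p$ maximizes $J_\kappa$, then for almost every $q$,
$$p(q)\in\arg\max_{r\in[\underline v,\bar v]}\Big\{D(r)\big[r-\kappa b'(q)p(b(q))\big]-\kappa rD(p(a(q)))\Big\}. \tag{9}$$

(ii) By Theorems 1 and 2, the tariff of an optimal mechanism maximizes $J_\kappa$. Suppose that $x(v)$ takes finitely many values. Since $\Pr(x(v)>q)=D(p(q))$ and $D$ is strictly decreasing, $p$ is a step function.

Suppose $p$ takes a value $r\in(\underline v,\bar v)$ on an interval. Choose a subinterval on which $p\circ a$ and $p\circ b$ are also constant. With $f$ the density of $F$, condition (9) requires
$$D(r)-f(r)\big[r-\kappa b'(q)p(b(q))\big]-\kappa D(p(a(q)))=0$$
almost everywhere on that subinterval. This is impossible, because $b'$ is strictly increasing and $\kappa f(r)p(b(q))>0$.

Thus $p=\underline v$ below some point $\bar q$ and $p=\bar v$ above it, so $J_\kappa(p)=\underline v(\bar q-\kappa b(\bar q))$. Since $\kappa b'(0)<1<\kappa e^{\lambda T}=\kappa b'(T)$, the optimal $\bar q$ is interior and satisfies $\kappa b'(\bar q)=1$.

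Just above $\bar q$, the objective in (9) is $D(r)[r-\kappa b'(q)\underline v]$. It is positive at the midpoint of $[\underline v,\bar v]$ and zero at $\bar v$. This contradicts $p(q)=\bar v$. ∎

*Proof of Proposition 3.* By Theorem 2, $W_1=B_1$. Optimality of the demand $x=x(v)$ gives
$$\Phi(x)-\Phi(b(x))\le v\,(x-b(x))\le vg^*,$$
which proves the upper bound.

Let $p=v_M$ below $a(t_M)$ and $p=\bar v$ above it. Then $J_1(p)=g^*\pi_M$. We have $b'(a(t_M))=1$, and $v_M<\bar v$ because $F$ is atomless. Just above $a(t_M)$, the objective in (9) is therefore positive at the midpoint of $[v_M,\bar v]$ and zero at $\bar v$. So $p$ is not optimal, and $B_1>g^*\pi_M$.

For the limit, fix a small $\eta>0$. Let $p$ rise linearly from $\underline v$ to $\bar v$ on $[T/2-\eta,\,T/2+\eta]$ and be constant on either side. Each taste demands a point $x$ in this interval with $p(x)=v$. As $\lambda\to0$, we have $(a(t)-t)/\lambda\to t(T-t)$ uniformly. Hence $g^*/\lambda\to T^2/4$, and
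$$\frac{\Phi(x)-\Phi(b(x))}{\lambda}\to v\,x(T-x)\ge v\,(T^2/4-\eta^2)$$
uniformly in $v$. Letting $\eta\to0$ completes the proof. ∎

### A.2 Omitted Proofs for Section 5

**Lemma 3.** *Assume Poisson good news. Suppose the buyer's behavior before a signal does not depend on $v$, and that after a signal he is sure of $H$ and acts optimally. Fix the high type's message. Let $z$ and $k$ be expected usage and payment along the silent path. Let $x(v)$ and $h(v)$ be expected usage and payment under $H$. Then*
$$\mathbb E\big[(1-\kappa)vx(v)+\kappa(h(v)-k)\big]$$
*is at most (8). In particular, $\mathbb E[h(v)]-k\le\pi_F$.*

*Proof.* After a signal, the buyer can imitate any taste or stay silent. Averaging over the arrival time gives
$$u(v):=vx(v)-h(v)\ge\max\{vx(v')-h(v'),\ vz-k\}.$$
Define $\Psi$ from $u$ as in Section 4.3.1. Then $h(v)=\Psi(x(v))$ and $k\ge\Psi(z)$, and $x(v)>q$ implies $v\ge\Psi'(q)$.

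The proof of Lemma 1 and the concavity of $a$ give $x(v)\le a(z)$. Since $v\ge0$ and $\Psi$ is nondecreasing,
$$(1-\kappa)v\,(x(v)-z)+\kappa\,(h(v)-k)\le\int_z^{a(z)}\big[(1-\kappa)v+\kappa\Psi'(q)\big]\mathbf 1\{v\ge\Psi'(q)\}\,dq .$$
Taking expectations gives (8). The last claim is the case $\kappa=1$. ∎

*Proof of Proposition 4.* (i) An equilibrium defines an IC-IR mechanism in which the seller's report selects her proposal and message (Myerson, 1983). The high type can offer a trial of length $t_M$ with a small subsidy and an upgrade price just below $v_M$. The buyer accepts under every belief, and upgrades after a signal whenever $v\ge v_M$. Hence $\pi_H\ge\pi_F$.

Conversely, let both types propose the given IC-IR mechanism. After any other proposal, let the buyer be sure of $L$ until he sees a signal, and let play follow the assumed continuation equilibrium. He accepts only if he expects to pay at most zero, so the low type gets at most zero.

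The low type can send the high type's message, so $k\le0$ in Lemma 3. The high type therefore gets at most $\pi_F$. Neither type gains by deviating.

(ii) Necessity follows from (i) and Theorem 1. For sufficiency, take a tariff for which the pair satisfies (2). The flat-fee trial menu with deadlines $b(x(v))$ attains both bounds in (2). Selling any quantity $q$ in advance for $\mu_0\Phi(q)$ gives the same $R$, with $S=0$.

A public lottery between these two mechanisms produces the desired $S$. A uniform rebate then produces the desired $R$. The resulting mechanism ignores the seller's report and is IC-IR, so (i) applies.

(iii) If $R=\mu_0\pi_MT$, then (2) and (6) force $\Phi'=v_M$ almost everywhere. Thus $x(v)\in\{0,T\}$ almost surely. Since $b(0)=0$ and $b(T)=T$, (2) gives $S\le0$, so $\pi_H\le\mu_0\pi_MT$. By (i), this requires $g^*\le\mu_0T$.

Conversely, under that inequality the advance sale in Proposition 1 satisfies (i). ∎

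### A.3 Omitted Proofs for Section 6

*Proof of Theorem 3.* Let $\bar f$ bound the density, and fix a small $\varepsilon>0$. Limits are taken as $T\to\infty$, and constants in $O(\varepsilon n)$ do not depend on $\varepsilon$.

For any event $A$ determined by $\xi$ and the experience up to $t$, a change of measure gives
$$\mathbb P_L(A,\ Z_t\ge-j)\le e^{j}\,\mathbb P_H(A),\qquad \mathbb P_H(A,\ Z_t\le-j)\le e^{-j}\,\mathbb P_L(A). \tag{10}$$
Since $W_\kappa\le B_\kappa$, it suffices to bound $B_\kappa$ from above and the value of the two plans from below.

**Step 1: The upper bound.** Let $m=\lfloor(1-\varepsilon)(\log T)/\gamma\rfloor$ and $\ell=T^{\varepsilon/2}$. A test with $\mathbb E_H[\tau]\ge T-\ell$ has $\mathbb P_H(\tau\le m)\le\ell/(T-m)$. By (10),
$$\mathbb P_L(\tau\le m)\le\mathbb P_L\big(Z_m<-(1-\tfrac23\varepsilon)\log T\big)+T^{1-2\varepsilon/3}\,\frac{\ell}{T-m}.$$
Both terms tend to zero, and neither depends on the test. For large $T$, every such test therefore has $\mathbb E_L[\tau]\ge m':=(1-\varepsilon)m$. Jensen's inequality gives $C_\Phi(q)\ge\Phi(m')$ for all tariffs and all $q\ge T-\ell$.

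Take a tariff with marginal price $p$. Suppose first that $p(T-\ell)>v_M+\varepsilon$. By (6) and the uniqueness of $v_M$, its value is at most $\pi_MT-c_\varepsilon\ell$ for a constant $c_\varepsilon>0$. This loss eventually exceeds every multiple of $\log T$.

Otherwise every $v>v_M+\varepsilon$ has $x(v)>T-\ell$. The value of the tariff is then at most
$$\int_0^{m'}p(q)\big[D(p(q))-\kappa D(v_M+\varepsilon)\big]dq+\pi_M(T-m'),$$
which is at most $\pi_MT-m'(\pi_M-\beta_\kappa-\bar v\bar f\varepsilon)$. Letting $\varepsilon\to0$ gives the upper bound.

**Step 2: Behavior in the metered plan.** Write $r=r_\kappa$, and divide buyer payoffs by $\mu_0$. Each plan presents a stopping problem with finitely many dates, so best responses exist. The metered plan is worth
$$U_1(v)=\max_{\tau\le n}\big\{(v-r)\mathbb E_H[\tau]-\rho r\,\mathbb E_L[\tau]\big\}\le(v-r)^+n .$$

Consider the rule that stops at $j=\lfloor\sqrt n\rfloor$ if $Z_j\le-\gamma j/2$, and otherwise continues to $n$. By (10), it stops early under $H$ with vanishing probability. Under $L$ it stops early with probability tending to one. Using this rule when $v>r$, and $\tau=0$ otherwise, shows that $U_1(v)\ge(v-r)^+n-o(n)$ uniformly in $v$.

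It follows that every optimal rule satisfies $r\,\mathbb E_L[\tau]=o(n)$ uniformly in $v$. It also satisfies $\mathbb E_H[\tau]=n-o(n)$ uniformly over $v\ge r+\varepsilon$.

**Step 3: Behavior in the subscription.** The subscription is worth
$$U_2(v)=(v-r-\varepsilon)n+\max_{n\le\tau\le T}\big\{(v-v_M)\mathbb E_H[\tau-n]-\rho v_M\mathbb E_L[\tau-n]\big\}.$$
For $v\le v_M$ the maximum is zero. By Step 2, these tastes strictly prefer the metered plan when $T$ is large.

Let $\tau^*$ be the first integer $t\ge n$ with $Z_t\le-(1+\varepsilon/2)\log T$, capped at $T$. Applying (10) at each date and summing gives $\mathbb P_H(\tau^*<T)\le T^{-1-\varepsilon/2}$. Hence $T-\mathbb E_H[\tau^*]\to0$.

Put $c=\gamma(1+\varepsilon/2)/(1+\varepsilon)<\gamma$. For $t\ge n$ we have $ct\ge(1+\varepsilon/2)\log T$, so
$$\mathbb E_L[\tau^*-n]\le\sum_{t\ge n}\mathbb P_L(Z_t>-ct)\to0 .$$

A subscriber with $v>v_M$ does at least as well as he would with $\tau^*$. There is therefore a sequence $e_T\to0$, independent of $v$, such that every optimal rule satisfies
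$$(v-v_M)\,(T-\mathbb E_H[\tau])+\rho v_M\,\mathbb E_L[\tau-n]\le e_T. \tag{11}$$
Since $v>v_M\ge r$, it follows that $U_2(v)-U_1(v)\ge(v-v_M)(T-n)-\varepsilon n-e_T$. For large $T$, every $v\ge v_T:=v_M+2\varepsilon n/T$ strictly prefers to subscribe.

**Step 4: Revenue.** The menu ignores the seller's report, has nonnegative payments, and allows the buyer to buy nothing. It is therefore IC-IR.

A taste contributes to (1) its expected payment under $H$ plus $w$ times its expected payment under $L$. Recall that $w\ge-1$ and $(1+w)\mu_0=1-\kappa$. Step 2 and (11) give three uniform bounds:

- Every taste contributes at least $-o(n)$.
- A taste in $[r+\varepsilon,v_M]$ contributes at least $rn-o(n)$.
- A taste $v\ge v_T$ contributes at least $(1-\kappa)rn+v_M(T-n)-v_Me_T/(v-v_M)-e_T/\rho$.

The second group has mass at least $D(r)-D(v_M)-\bar f\varepsilon$. The third has mass at least $D(v_M)-2\bar f\varepsilon n/T$. Moreover,
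$$e_T\int_{v_T}^{\bar v}\frac{dF(v)}{v-v_M}\le e_T\,\bar f\,\log\frac{\bar vT}{2\varepsilon n}=o(n).$$
Summing, the menu has value at least
$$rn\,[D(r)-D(v_M)]+D(v_M)\big[(1-\kappa)rn+v_M(T-n)\big]-O(\varepsilon n)-o(n).$$
This equals $\pi_MT-(\pi_M-\beta_\kappa)n-O(\varepsilon n)-o(n)$. Letting $\varepsilon\to0$ sufficiently slowly matches the upper bound in Step 1. ∎
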